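# A Superpolynomial Separation Between Quantum Annealing and Locally Updated Simulated Quantum Annealing Under Every Preset Schedule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article asks whether simulated quantum annealing (SQA) can solve every Ising problem that quantum annealing (QA) solves. We construct weighted Ising models with local fields, on $d$ spins, whose unique ground state is found by noiseless QA with the linear schedule with probability tending to one. This holds for every annealing time between a polynomial in $d$ and $\exp(d^c)$, for a constant $c>0$. On the same models, SQA needs $\exp(d^c)$ steps or Trotter slices. The lower bound is unconditional and allows any temperature and transverse-field schedules fixed in advance. It assumes a random start, random site selection, and any mixture of single-spin Metropolis, single-spin data augmentation, and worldline heat-bath updates. For other variants, such as those with global flips or cluster moves, a second family of models gives a superpolynomial lower bound if factoring is classically hard. Both constructions use auxiliary spins to route QA through an excited state.

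**KEYWORDS:** Combinatorial optimization; Data augmentation; Ising model; Monotone coupling; Simulated quantum annealing

## 1. Introduction

Many combinatorial optimization problems amount to finding a ground state of an Ising model. Simulated annealing (SA) searches for one by cooling a Markov chain (Kirkpatrick, Gelatt, and Vecchi 1983). Quantum annealing (QA) searches by slowly removing a transverse field from a quantum system (Kadowaki and Nishimori 1998). Simulated quantum annealing (SQA) imitates QA on a classical computer with a Markov chain on the path-integral representation of that system (Martoňák, Santoro, and Tosatti 2002).

SQA is a standard reference against which QA devices are judged (Boixo et al. 2014). Hu and Wang (2021) used data augmentation to show that it consists of parallel classical Ising systems whose Hamming distances are controlled by the transverse field. They proved convergence as time tends to infinity, and asked how the performance of QA and SQA depends on finite annealing times and on the schedule. Behind this lies a basic question: if QA solves an Ising problem in polynomial time, does some choice of schedule, temperature and number of slices let SQA do the same?

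There is evidence on both sides. SQA matches QA on the spike problem (Crosson and Harrow 2016) and reproduces certain tunneling rates (Isakov et al. 2016). On the other hand, Hastings (2013) described gapped systems on which path-integral Monte Carlo fails to equilibrate. His examples tune individual couplings along the path and address particular annealing protocols. Andriyash and Amin (2017) found a related effect by perturbation theory and simulation, and Muthukrishnan, Albash, and Lidar (2016) observed advantages of fast, nonadiabatic QA. Separations from all classical algorithms are known when the Hamiltonian is supplied by an oracle (Somma, Nagaj, and Kieferová 2012; Gilyén, Hastings, and Vazirani 2021; Leng et al. 2025). Such query bounds cannot hold for an Ising energy, which is determined by $O(d^2)$ of its values.

This article gives a negative answer for weighted Ising models with local fields. Theorem 1 provides models that noiseless QA solves with the linear schedule and without any tuning of the annealing time. On them, locally updated SQA fails under every preset schedule, monotone or not. This includes the single-flip form of Hu and Wang's data augmentation chain. To our knowledge, it is the first unconditional superpolynomial separation of QA from SQA on Ising models that holds over all preset schedules. Theorem 2 and Corollary 1 treat all other classical algorithms, assuming that factoring is hard. In both results QA leaves the instantaneous ground state for part of the anneal.

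Section 2 defines the algorithms, and Section 3 presents the augmentation used in both constructions. Section 4 states the separations, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Quantum Annealing and Its Simulation With the Ising Model

### 2.1. The Ising Model and Quantum Annealing (QA)

Write the spins as $s_i=1-2y_i$ with $y\in\{0,1\}^d$, and let $|y|$ count the ones in $y$. Up to a constant, an Ising Hamiltonian $-\sum J_{ij}s_is_j-\sum h_is_i$ is an arbitrary polynomial $H(y)$ of degree at most two. We call it *normalized* if all $J_{ij}$ and $h_i$ lie in $[-1,1]$.

We identify functions of $y$ with diagonal matrices. The matrix $X=\sum_i\sigma_i^x$ is the adjacency matrix of the cube. QA with annealing time $t_f$ starts from the uniform superposition $\psi(0)$ and solves

$$
i\psi'(t)=t_f\,\mathbf H(t)\psi(t),\qquad \mathbf H(t)=tH-(1-t)X,\qquad 0\le t\le 1. \tag{1}
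$$

It outputs $y$ with probability $|\langle y|\psi(1)\rangle|^2$.

### 2.2. Simulated Quantum Annealing (SQA)

The state of SQA is a matrix $\mathbf y=(y^1,\dots,y^\tau)$ of $\tau$ slices, with $y^{\tau+1}=y^1$. The vector $(y_i^1,\dots,y_i^\tau)$ is the *worldline* of site $i$. Let $\Lambda(\mathbf y)$ be the total Hamming distance between neighboring slices. For the Hamiltonian $BH-AX$ at temperature $T$, the target distribution is

$$
p(\mathbf y)\propto \exp\Big\{-b\sum_{k=1}^{\tau}H(y^k)\Big\}\,\theta^{\Lambda(\mathbf y)},\qquad b=\frac{B}{\tau T},\quad \theta=\tanh\frac{A}{\tau T}. \tag{2}
$$

We consider three moves at a site $i$. In the first two, $\Delta H$ and $\Delta\Lambda$ are the changes caused by flipping $y_i^k$.

1. *Metropolis move in slice $k$.* Flip $y_i^k$ with probability $\min\{1,e^{-b\Delta H}\theta^{\Delta\Lambda}\}$.
2. *Data augmentation move in slice $k$.* Flip $y_i^k$ with probability $\min\{1,e^{-b\Delta H}\}\,\theta^{\max(\Delta\Lambda,0)}$. This is the acceptance rule in Equation (11) of Hu and Wang (2021).
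3. *Heat-bath move in a set $I$ of slices.* Redraw $(y_i^k)_{k\in I}$ from its conditional distribution under (2). Taking all slices gives the worldline update of Crosson and Harrow (2016).

**Definition 1.** *Locally updated SQA* starts from independent, identically distributed worldlines. At each step it picks a site uniformly at random and applies one of the three moves. A *schedule* specifies, for each step, the move, its slice or slices, and values $b\ge0$ and $\theta\in(0,1]$. The schedule is *preset* if it is deterministic or is drawn independently of all other randomness in the algorithm.

Uniformly random slices are allowed, and $\tau=1$ gives SA.

## 3. An Augmentation Scheme for QA

### 3.1. The Augmented Ising Model

Let $N$, $r$ and $m\le N$ be positive integers. Let $H_0$ and $V$ be polynomials of degree at most two on $\{0,1\}^m$, and let $F(y)=\sum_i f_iy_i$ have nonnegative integer coefficients. Suppose that $|H_0|$, $|V|$ and $F$ are at most $N$ everywhere. Put $\mathcal Z=\{y:H_0(y)=0\}$, and let $P$ project onto its span. We use three conditions.

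**(C1)** $H_0$ is integer valued, $H_0(y)=|y|$ whenever $F(y)=0$, and no two points of $\mathcal Z$ are adjacent.

**(C2)** $H_0-F$ has a unique minimizer $z\ne0$, and $z\in\mathcal Z$. Moreover, $H_0\ge0$ at all points within Hamming distance $r$ of $0$ or of $z$.

**(C3)** Let $G=-PXH_0^{-1}XP$, which is well defined by (C1). For every real $\mu$, the two lowest eigenvalues of $G+P(V+\mu F)P$ on the span of $\mathcal Z$ differ by at least $1/N$.

We add $M$ auxiliary bits $\nu$, called *sensors*, and define

$$
H(y,\nu)=H_0(y)-F(y)+g^2V(y)+\{h_*+\delta F(y)\}\,|\nu|, \tag{3}
$$

where $g=N^{-9}$, $h_*=N^2$, $M=N^{90}$ and $\delta=N^{-68}$. This is again an Ising Hamiltonian. We rescale it by $\kappa=N^{-100}$.

**Proposition 1.** There is an absolute constant $C$ such that the following holds under (C1)–(C3) when $N\ge C$. The model $\kappa H$ is normalized and has the unique ground state $(z,0)$. For every $t_f\ge1$, QA on $\kappa H$ misses this state with probability at most

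$$
\big\{C/N+N^C(t_f^{-1}+t_f2^{-r})\big\}^2 .
$$

### 3.2. Interpretation of the Scheme

A transverse field excites a fraction of the sensors. The bits $y$ therefore feel approximately the energy $H_0+\lambda F$, where $\lambda$ falls from a large positive value to $-1$ during the anneal.

While $\lambda$ is positive, the system rests at $y=0$. Other configurations drop below it in energy, but they are more than $r$ flips away and are not reached. When $\lambda$ passes through zero, the system moves within the level set $\mathcal Z$ and crosses from $0$ to $z$. It then stays at $z$, which eventually becomes the ground state.

Thus QA moves at constant $H_0$, even when lower configurations are adjacent to its route. A Markov chain that exchanges energy with a heat bath is under no such constraint.

## 4. Separation Theory

### 4.1. Locally Updated SQA

The obstacle for SQA consists of two blocks, $u\in\{0,1\}^r$ and $v\in\{0,1\}^{8r}$, with energy

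$$
S(u,v)=4|u|(r-|u|)+|u|\,|v|. \tag{4}
$$

In the ground state of the full model, $u$ will be all ones and $v$ all zeros. Turning on a bit of $u$ costs about $4r-8|u|+|v|$, whereas turning on a bit of $v$ costs at most $r$. So as long as

$$
8|u|-|v|\le r, \tag{5}
$$

$u$ is pushed toward zero harder than $v$. Every schedule treats the two blocks alike. Hence the fraction of ones in $u$ does not appreciably exceed that in $v$, and this in turn maintains (5).

To carry QA across, we add bits $c,p\in\{0,1\}^{3r}$, where $u$ is identified with $(p_{r+1},\dots,p_{2r})$. Let $S_j$ be the value of (4) when $p=1^j0^{3r-j}$ and $v=0$. Put $a_j=S_j-S_{j-1}$ and $Q=12r$, and define

$$
\begin{aligned}
H_0&=Q\Big\{S(u,v)-\sum_{j}a_jc_j+10r^3\sum_{j<3r}c_{j+1}(1-c_j)\Big\}+\sum_j(c_j-p_j)^2+|v|,\\
F&=|p|+2Qr^2|c| .
\end{aligned} \tag{6}
$$

The bits $c$ lend the energy that $u$ needs to climb the barrier, and take it back on the other side. Their coupling to $u$ is too weak to disturb (5). The models in the next theorem come from applying (3) to (6).

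**Theorem 1.** There is a constant $C$ with the following property. For all large $r$, one can compute in time polynomial in $r$ a normalized Ising model with local fields, on $d$ sites with $r\le d\le r^C$, that has a unique ground state and satisfies both statements below.

(i) For every $t_f\in[r^C,2^{r/2}]$, QA outputs the ground state with probability at least $1-1/r$.

(ii) For every $\tau\ge1$ and every preset schedule, the probability that locally updated SQA brings any slice within Hamming distance $r/2$ of the ground state during its first $n$ steps is at most
$$(n+1)\,\tau\,e^{-r/72}.$$

**Remark 1.** Part (ii) covers pauses, reheating, reverse annealing and a final quench. It also covers reporting the best slice ever seen. Whatever preset tuning is used, if $n$ and $\tau$ are polynomial in $d$, the success probability of SQA tends to zero while that of QA tends to one.

**Remark 2.** The energy (4) resembles the weak–strong cluster pairs of Boixo et al. (2016). Lower bounds for SA that hold over arbitrary temperature schedules were obtained for independent sets by Chen et al. (2023). Our proof builds on Hu and Wang's observation that the transverse field enters (2) only through $\Lambda$, which acts on each worldline separately and identically.

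### 4.2. Other Variants of SQA

The proof of Theorem 1 uses the fact that the three moves preserve the coordinatewise order under a suitable coupling. It does not cover Metropolis flips of a whole worldline (global moves), the Swendsen–Wang updates proposed by Hu and Wang, or adaptive schedules. For these we have a conditional result.

**Theorem 2.** Consider a class of 3-CNF formulas, each having exactly one satisfying assignment. Suppose a polynomial-time quantum algorithm finds that assignment with probability at least $2/3$. Then there are a constant $C$ and a classical polynomial-time procedure that converts each formula in the class, of sufficiently large length $n$, into a normalized Ising model with local fields such that

(i) the ground state is unique, and the satisfying assignment can be read from it;

(ii) for every $t_f\in[n^C,2^n]$, QA outputs the ground state with probability at least $1-1/n$.

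**Corollary 1.** Suppose products of two primes cannot be factored in randomized polynomial time. Then there is a family of models satisfying Theorem 2 whose ground states no classical randomized polynomial-time algorithm finds, on all members, with inverse-polynomial probability. In particular, no polynomial-time variant of SQA does so.

**Remark 3.** Jordan, Gosset, and Love (2010) showed that excited states of sign-problem-free Hamiltonians can carry quantum computations. They used three-body terms and a specially prepared excited state. Fujii (2018) obtained factoring from ground states by measuring in nonstandard bases. Werner (2026) simulated circuits in the Ising model with a precisely timed, nonmonotone transverse field. Theorem 2 concerns ground-state search by (1), with a single model serving an exponentially wide range of annealing times.

## 5. Conclusion and Discussion

We have constructed Ising models that noiseless QA solves in polynomial time and that defeat locally updated SQA under every preset schedule. If factoring is hard, a second family defeats every efficient classical algorithm. Agreement between SQA and QA on a benchmark is therefore a property of the instances tested, and annealing polynomially slowly does not guarantee it. This supports the view of Crosson and Lidar (2021) that excited states are a promising source of quantum advantage.

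The results have limits. The first family is easy for an algorithm that inspects its structure. Both families have large degrees and widely varying weights, and our polynomials are far too large for experiments.

Two problems remain open here. One is an unconditional bound for global and cluster moves. The other is a separation over all schedules for Ising models whose gap above the ground state stays inverse polynomial throughout, which is the setting of Hastings (2013). Our models do not have such a gap.

## Appendix A. Proof of Proposition 1

Throughout, $N$ is large, and "poly" denotes a quantity bounded by an absolute power of $N$. Since $|\kappa H|\le1$, the model is normalized. Since $F\ge0$, a minimizer has $\nu=0$. Since $H_0-F$ is integer valued and $g^2|V|<1/2$, it has $y=z$.

### A.1. Eliminating the Sensors

Let $X$ act on $y$, and let $X_\nu$ be the corresponding sum for the sensors. For $t>0$,

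$$
\mathbf H(t)=\kappa t\{H-\Gamma(X+X_\nu)\},\qquad \Gamma=\frac{1-t}{\kappa t}.
$$

A single sensor Hamiltonian $h_*\nu_j-\Gamma\sigma_j^x$ has gap $\omega=(h_*^2+4\Gamma^2)^{1/2}$. In its ground state, $\nu_j$ has mean

$$x=\frac12\Big(1-\frac{h_*}{\omega}\Big)=\frac{2\Gamma^2}{\omega(\omega+h_*)}.$$

Define $\lambda=\delta Mx-1$, which increases with $\Gamma$ from the value $-1$. Because $\delta M=h_*^2/g^2$,

$$
1+\lambda\le\Gamma^2/g^2\le(1+\lambda)(1+4\Gamma^2/h_*^2). \tag{A.1}
$$

Let $\Omega$ be the product of the sensor ground states, let $\mathcal N$ count the sensors in their excited state, and put $W=|\nu|-Mx$. Up to an additive scalar, $H-\Gamma(X+X_\nu)$ equals

$$
\widehat R=R+\omega\mathcal N+\delta FW,\qquad R=H_0+\lambda F+g^2V-\Gamma X .
$$

We also use *modified* versions of $R$ and $\widehat R$, obtained by adding $H_0^-=\max(-H_0,0)$.

In the sensor eigenbasis, $W=(1-2x)\mathcal N+\sqrt{x(1-x)}\,(\Sigma+\Sigma^*)$, where $\Sigma$ is the sum of the lowering operators. The Cauchy–Schwarz inequality gives $\|\Sigma f\|^2\le M\langle f,\mathcal Nf\rangle$, and hence $\pm W\le2\sqrt M(1+\mathcal N)$. With $\eta=2\delta N\sqrt M=2N^{-22}$, both versions satisfy

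$$
\widehat R\ge R+(\omega-\eta)\mathcal N-\eta. \tag{A.2}
$$

Let $e_1\le e_2\le\cdots$ and $E_1\le E_2\le\cdots$ be the eigenvalues of $R$ and $\widehat R$. The compression of $\widehat R$ to the vectors $f\otimes\Omega$ is $R$. The min–max principle therefore yields

$$
\min\{e_j,\ e_1+\omega-\eta\}-\eta\le E_j\le e_j. \tag{A.3}
$$

### A.2. Four Stages

Put $\varepsilon=N^{-6}$. We divide the anneal into four stages and select one eigenvalue in each. In Stages 2–4 we have $\lambda\le4N$, so (A.1) and the monotonicity of $\lambda$ give $m\Gamma\le N^{-7}$.

*Stage 1: $\lambda\ge4N$.* Select $E_1$ of the unmodified operator. The operator $\lambda F-\Gamma X$ is a sum of single-site terms and has gap at least $2\Gamma$. So for $\Gamma\ge4N$ we have $e_2-e_1\ge2\Gamma-4N\ge\Gamma$.

For $\Gamma\le4N$, let $P_0$ project onto $\{F=0\}$ and put $P_1=1-P_0$. Since $\|P_1RP_0\|\le m\Gamma$,

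$$
R\ge P_0(R-\tfrac14)P_0+P_1(R-4m^2\Gamma^2)P_1 .
$$

By (C1), $P_0RP_0$ acts as $\sum_{f_i=0}(y_i-\Gamma\sigma_i^x)+g^2V$. Its lowest eigenvalue $e$ is at most $g^2N$, and any others are at least $e+1-2g^2N$. By (A.1), $m^2\Gamma^2\le\lambda N^{-15}$. The second block is therefore at least $\lambda-2N-m\Gamma-4m^2\Gamma^2\ge N$. Hence $e_1\le e$ and $e_2\ge e+1/2$.

*Stage 2: $\varepsilon\le\lambda\le4N$, and Stage 4: $-1\le\lambda\le-\varepsilon$.* Select $E_1$ of the modified operator. Put $a=0$ in Stage 2 and $a=z$ in Stage 4. Then

$$
\max\{H_0(y),0\}+\lambda F(y)\ge\lambda F(a)+\varepsilon\qquad(y\ne a).
$$

In Stage 2 this follows from (C1). In Stage 4 the left side is at least $|\lambda|(H_0-F)(y)$, and it follows from (C2).

Let $\Pi_j$ project onto the configurations in which $y$ is at distance at least $j$ from $a$. Interlacing and (A.2) give

$$
e_1\le\lambda F(a)+g^2N,\qquad e_2\ge\lambda F(a)+\tfrac34\varepsilon,\qquad \Pi_j(\widehat R-E_1)\Pi_j\ge\tfrac12\varepsilon\,\Pi_j\quad(j\ge1). \tag{A.4}
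$$

*Stage 3: $|\lambda|\le\varepsilon$.* Let $k$ be the number of points with $H_0<0$. Select $E_{k+1}$ of the unmodified operator. Here $\|R-H_0\|\le2N^{-5}$, so the first $k$ eigenvalues of $R$ lie below $-1/2$.

For $|E|\le3N^{-5}$, the block of $R-E$ outside $\mathcal Z$ has exactly $k$ negative eigenvalues, and its inverse is $H_0^{-1}+O(N^{-5})$ in norm. We have $PXP=0$ by (C1), and $\Gamma^2=g^2\{1+O(\varepsilon)\}$ by (A.1). The Schur complement of that block is thus

$$
g^2\{G+P(V+\lambda g^{-2}F)P\}-E+O(g^2N^{-3}). \tag{A.5}
$$

The number of negative eigenvalues of a Hermitian matrix is the sum of those of an invertible principal block and its Schur complement. Therefore $e_{k+1}$ and $e_{k+2}$ are within $O(g^2N^{-3})$ of the two lowest eigenvalues of the first term in (A.5). By (C3), they differ by at least $g^2/(2N)$, which is much larger than $\eta$. Also $e_{k+2}-e_1\le N+1<\omega-\eta$, so (A.3) gives $|E_j-e_j|\le\eta$ for $j\le k+2$.

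In all four stages, (A.3) now shows that the selected eigenvalue is simple and lies at least $(1+\Gamma)/\mathrm{poly}$ from the rest of the spectrum.

### A.3. Following an Eigenvector Through a Stage

Let $K(t)=\mathbf H(t)+\Xi(t)$, where $\Xi=0$ in Stages 1 and 3, and $\Xi=\kappa tH_0^-$ in Stages 2 and 4. Since $\kappa t(1+\Gamma)\ge\kappa$, the selected eigenvalue $E(t)$ of $K(t)$ is isolated by at least $1/\mathrm{poly}$. This includes $t=0$, where its eigenvector is $\psi(0)$.

We use the standard first-order adiabatic correction (see Jansen, Ruskai, and Seiler 2007). Let $\phi(t)$ be a smooth real unit eigenvector, and let $\chi\perp\phi$ solve $(K-E)\chi=\phi'$. Since $K$ is affine in $t$ with $\|K'\|\le\mathrm{poly}$, the vectors $\phi'$, $\chi$ and $\chi'$ have norm at most poly. The vector

$$\widetilde\psi=e^{-it_f\int E}(\phi+i\chi/t_f)$$

satisfies $\|i\widetilde\psi'-t_fK\widetilde\psi\|=\|\chi'\|/t_f$. By Duhamel's formula, the true evolution carries $\phi$ from the start of the stage to its end, up to a phase, with error at most

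$$
\mathrm{poly}/t_f+\sup_t\big(t_f\|\Xi\phi\|+\|\Xi\chi\|\big). \tag{A.6}
$$

It remains to bound the supremum in Stages 2 and 4, where $t\ge1/2$. Only the term containing $X$ changes the distance from $a$, and it changes it by one. So if $(K-E)f=f_1$, then (A.4) and $2m\Gamma/\varepsilon\le1/4$ give

$$
\|\Pi_jf\|\le\mathrm{poly}\cdot\|\Pi_jf_1\|+\tfrac14\|\Pi_{j-1}f\|\qquad(j\ge1).
$$

With $\|f\|_*=\max_{j\ge0}2^j\|\Pi_jf\|$, this implies $\|f\|_*\le\|f\|+\mathrm{poly}\cdot\|f_1\|_*$. Also $\|K'f\|_*\le2\|K'\|\,\|f\|_*$. Apply these bounds in turn to

$$
(K-E)\phi=0,\qquad (K-E)\phi'=(E'-K')\phi,\qquad (K-E)\chi=\phi'.
$$

We obtain $\|\phi\|_*+\|\chi\|_*\le\mathrm{poly}$. By (C2), $\Xi=\Xi\,\Pi_r$. Hence (A.6) is at most $\mathrm{poly}\cdot(t_f^{-1}+t_f2^{-r})$.

### A.4. Joining the Stages

Take $a=0$ at the junctions $\lambda=4N$ and $\lambda=\varepsilon$, and $a=z$ at the junction $\lambda=-\varepsilon$. For both versions of $\widehat R$,

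$$
\big\|\{\widehat R-\lambda F(a)\}(|a\rangle\otimes\Omega)\big\|\le g^2N+m\Gamma+\eta\le2N^{-7}.
$$

On either side of a junction, every eigenvalue except the selected one is at least $\varepsilon/4$ away from $\lambda F(a)$.

- For Stages 2 and 4, this follows from (A.3) and (A.4).
- For Stage 1, the inequality $H_0+4NF\ge0$ gives $E_1\ge-2N^{-7}$, and the gap is at least $1/4$.
- For Stage 3, it follows from (A.5), since $a$ minimizes $\lambda F$ on $\mathcal Z$ with margin at least $\varepsilon$.

Both selected eigenvectors are therefore within $O(1/N)$ of $|a\rangle\otimes\Omega$, up to sign. At $t=1$ the selected eigenvector is $|z,0\rangle$. Adding the errors of the four stages and three junctions, and squaring, proves the proposition. $\square$

## Appendix B. Proof of Theorem 1

We need two lemmas. Part (a) of the first is of the type studied by Jarret and Jordan (2015). The second is an elementary relative of an inequality of Carlen, Lieb, and Loss (2006).

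**Lemma 1.** Let $L\ge2$ and $\mu\in\mathbb R$, and let the symmetric matrix $\mathcal L$ have quadratic form

$$\sum_{j=1}^Lw_j(f_j-f_{j-1})^2+\mu\sum_{j=0}^Ljf_j^2,\qquad w_j\ge w>0.$$

(a) The gap above its lowest eigenvalue $e$ is at least $w/L^2$.

(b) If all $w_j=1$, the form is at least $e+2/L^3$ on unit vectors with $f_0=f_L=0$.

*Proof.* By reversing the path, assume $\mu\ge0$. Let $\varphi>0$ be the lowest eigenvector. Summing the eigenvalue equation gives

$$w_j(\varphi_{j-1}-\varphi_j)=\sum_{i<j}(e-\mu i)\varphi_i.$$

The summands change sign at most once, from positive to negative, and their total over $0\le i\le L$ is zero. So $\varphi$ is nonincreasing. If $f_j=\varphi_jq_j$ is orthogonal to $\varphi$, then

$$
\|f\|^2\le\sum_i\varphi_i^2(q_i-q_0)^2\le L^2\sum_j\varphi_{j-1}\varphi_j(q_j-q_{j-1})^2\le\frac{L^2}{w}\langle f,(\mathcal L-e)f\rangle .
$$

This proves (a).

For (b), first let $\mu\le2/L^3$. The constant vector gives $e\le2/L^2$, while the restricted form is at least $4\sin^2\{\pi/(2L)\}\ge4/L^2$. If instead $\mu>2/L^3$, shifting $f$ one place to the left preserves its norm and lowers the form by at least $\mu$. $\square$

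**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on a finite set. Let $A_i$ be disjoint subsets, each of probability at most $1/5$, and let $\zeta_i$ be further independent random variables. Suppose $f_i$ is a positive function with $\sup f_i\le2\inf f_i$. Suppose also that it depends only on $\zeta_i$ and on the times and values of the draws that fall in $A_i$. Then

$$\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}.$$

*Proof.* First take one draw and no $\zeta_i$. Rescale so that $f_i=1+g_i$, where $g_i\le1$ vanishes outside $A_i$, and put $x_i=\mathbb Eg_i\le 1$. The Cauchy–Schwarz inequality gives $\mathbb Ef_i^2\ge1+2x_i+5x_i^2\ge e^{2x_i}$. By disjointness, $\mathbb E\prod f_i=1+\sum x_i\le e^{\sum x_i}$, as required.

In general, integrate out one independent variable at a time, replacing each $f_i$ by its conditional $L^2$ norm. This preserves the hypotheses. Use the case above for each $\xi_l$, and the Cauchy–Schwarz inequality for each $\zeta_i$. $\square$

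### B.1. Part (i)

We verify (C1)–(C3) for (6), with $m=14r$ and $N=r^7$. Note that $0\le S_j\le r^2$, and that $S_j=0$ unless $r<j<2r$. Also $|a_j|\le4r$ and $\sum|a_j|\le2r^2$. Call $c$ *ordered* if it has the form $1^j0^{3r-j}$. If $c$ is not ordered, then $H_0\ge8Qr^3>F$.

*Condition (C1).* The last two terms of $H_0$ sum to an integer in $[0,Q)$, and the rest is a multiple of $Q$. So $H_0=0$ forces $p=c$ and $v=0$. Thus $\mathcal Z=\{z_0,\dots,z_{3r}\}$, where $z_j$ has $c=p=1^j0^{3r-j}$ and $v=0$. The distance from $z_j$ to $z_l$ is $2|j-l|$. If $F=0$, then $c=p=0$ and $H_0=|v|$.

*Condition (C2).* Take $z=z_{3r}$. For ordered $c$ with $j$ ones, $H_0\ge-QS_j$. Negative values therefore require $r<j<2r$, which places the point more than $r$ from both $0$ and $z$.

If $j<3r$, then $H_0-F\ge-Qr^2-F(z)+2Qr^2>-F(z)$. If $j=3r$, then $H_0\ge0$ and $F\le F(z)$, with equality in both only at $z$.

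*Condition (C3).* The matrix $G$ is tridiagonal. The two points between $z_{j-1}$ and $z_j$ have energies $1\pm Qa_j$, so

$$
w_j:=|G_{j-1,j}|=\frac{2}{|Q^2a_j^2-1|}\ge\frac1{1152\,r^4}.
$$

Put $w_0=w_{3r+1}=0$. Let $V$ be the affine function of $c$ with $V(z_j)=w_j+w_{j+1}-G_{jj}$. Since $|G_{jj}|\le m$, we have $|V|=O(r^2)$. After the signs of some basis vectors are changed, $G+P(V+\mu F)P$ has the form in Lemma 1, with $L=3r$ and a rescaled $\mu$. Its gap therefore exceeds $1/N$ for large $r$.

Finally, $|H_0|$ and $F$ are $O(r^5)$. Proposition 1 now gives (i), and all coefficients are explicit rational numbers.

### B.2. Part (ii)

Condition on the schedule, and absorb $\kappa$ into $b$. Define the *cost* of a site in a slice as the change in (3) when its bit goes from $0$ to $1$. The function $V$ depends only on $c$, and $F$ does not depend on $v$. So a site of $v$ always has cost

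$$
Q|u|+1\le2Qr. \tag{B.1}
$$

In a slice satisfying (5), and for $r\ge5$, a site of $u$ has cost at least

$$
Q(4r-4-8|u|+|v|)-2+\delta|\nu|\ge Q(3r-4)-2\ge2Qr. \tag{B.2}
$$

Both bounds hold whatever the other bits are.

*A monotone construction of the chain.* Give each site $i$ of $u$ or $v$ its own partner $i'$ among the sensors. At each step draw a uniform site $\xi$. Every site has its own supply of independent uniform random numbers.

For a move of type 1 or 2 in slice $k$, exchange the labels $i$ and $i'$ whenever $y_i^k=1$, and then update the site labeled $\xi$. The updated site is still uniform. Now $y_i^k$ can rise only when $\xi=i$ and can fall only when $\xi=i'$. The acceptance probability of a rise is nonincreasing in the cost and nondecreasing in the other bits of the worldline. For a fall, both directions are reversed.

For a move of type 3, update site $\xi$ by drawing the bits in $I$ one after another from their conditional distributions. Given the other sites, a worldline is a ferromagnetic Ising ring whose fields are determined by the costs. By Holley's (1974) comparison theorem, each conditional probability of a one is nondecreasing in the conditioning bits and nonincreasing in the costs.

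In every case, the new worldline of $i$ is a function of its old worldline, its costs, its own random numbers, and the indicators of $\xi=i$ and $\xi=i'$. This function is the same for all $i$. It is nondecreasing in the old worldline and nonincreasing in the costs.

*Comparison.* Define reference worldlines $\tilde u$ and $\tilde v$ by the same functions, randomness and initial values, but with every cost set to $2Qr$. Let $\sigma$ be the first time at which some slice violates (5). By (B.1), (B.2) and induction,

$$u\le\tilde u\quad\text{and}\quad v\ge\tilde v$$

in all slices, up to and including time $\sigma$. Hence at time $\sigma$ some slice has $Y:=8|\tilde u|-|\tilde v|>r$.

*Concentration.* Fix a time and a slice. The $9r$ reference bits are identically distributed, so $\mathbb EY=0$. The squares of their coefficients in $Y$ sum to $72r$. Apply Lemma 2 with $A_i=\{i,i'\}$, letting $\zeta_i$ consist of the initial worldline and the random numbers of site $i$. Together with Hoeffding's lemma, it gives

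$$\mathbb Ee^{sY}\le\exp(72rs^2/4)\qquad\text{for } s=1/36.$$

The lemma applies because $e^{8s}<2$. Thus $\Pr(Y>r)\le e^{-r/72}$, and a union bound gives $\Pr(\sigma\le n)\le(n+1)\tau e^{-r/72}$.

The ground state has $8|u|-|v|=8r$, and one flip changes this quantity by at most $8$. Every slice satisfying (5) is therefore at distance at least $7r/8$ from the ground state. $\square$

## Appendix C. Proofs of Theorem 2 and Corollary 1

We place the history of a circuit inside the level set $\mathcal Z$. The history construction is due to Feynman and Kitaev (see Aharonov et al. 2007). The encoding of qubits by moving particles follows Mizel, Lidar, and Mitchell (2007), and the use of second-order hopping follows Bravyi and Hastings (2017).

### C.1. The Circuit

Reversible classical gates and the rotation with cosine $3/5$ and sine $\pm4/5$ suffice for bounded-error quantum computation (Adleman, DeMarrais, and Huang 1997; Shi 2003). Repeat the algorithm, select a run that satisfies the formula, copy its output, and reverse the computation. Add unit clauses requiring all work qubits to be zero. We obtain a formula with a unique solution $x^*$, and a polynomial-size circuit $U$ with

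$$\|U|0\rangle-|x^*\rangle\|\le2^{-n}.$$

Each gate is either such a rotation or a NOT with at most two controls.

Put an identity step on the target qubit immediately before and after each gate. This gives $\ell$ *circuit steps*. Fix $r=\max(2n,\ell+11)$. The full sequence consists of $r$ blank steps, the circuit steps, one step per clause, and $r$ more blank steps. Let $L$ be its length. Let $U_j$ be the orthogonal matrix of step $j$, which is the identity for blank and clause steps.

### C.2. The Energy $H_0$

There is one *particle* for each qubit and one for each blank or clause step. A circuit step moves the particle of its target, and any other step moves its own particle.

At time $0$, each particle has a *station* consisting of one vertex of value $0$. Step $j$ creates a new station for the particle it moves. A station is *alive* from its creation until just before that particle's next move, or until time $L$ if there is none. The vertices of a new station are pairs (value, record), as follows.

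- For a circuit step, the value is $0$ or $1$, and the record is any assignment of the controls.
- For a clause step, the value is $0$, and the record is any satisfying assignment of the variables in the clause.
- A blank step has one vertex, of value $0$ and with an empty record.

Join a vertex $\alpha$ of the old station to a vertex $\beta$ of the new one with weight $\rho_{\alpha\beta}$. This weight is the amplitude of step $j$ between their values, given the record of $\beta$. Omit edges of weight zero.

Two distinct vertices *conflict* in any of three cases:

- they belong to the same particle and are not joined by an edge;
- they belong to different particles, and their stations are never alive together;
- one is created at step $j$, the other is alive at time $j$ and belongs to a qubit in the first one's record, and its value contradicts that record.

Give each vertex an occupation bit $o_\alpha$, and let $m$ be the number of vertices. Write $O_\pi$ for the number of occupied vertices of particle $\pi$. For a large integer $\Theta$, set

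$$
H_0=\Theta\sum_\pi(O_\pi-1)(O_\pi-2)+\Theta\sum_{\text{conflicts}}o_\alpha o_\beta+\sum_{\text{edges}}\frac{12}{\rho_{\alpha\beta}}\,o_\alpha o_\beta .
$$

The edge coefficients are nonzero integers of magnitude at most $20$. If a $\Theta$ term is present, then $H_0\ge\Theta-20m^2$. The remaining configurations are of two kinds.

*Every particle occupies one vertex.* The lifetimes of the occupied stations are pairwise intersecting intervals, so they share a time $j$. This time is unique, because every step moves a particle. The records are determined by the qubit values $x$.

These configurations have $H_0=0$ and correspond to pairs $(j,x)$ with $x\in\mathcal X_j$. Here $\mathcal X_j$ is the set of assignments in which the qubits not yet moved are zero and the clauses already checked hold. In particular, $\mathcal X_0=\{0\}$ and $\mathcal X_L=\{x^*\}$.

*Some particle occupies both ends of an edge of step $j$.* Every other occupied station must then be alive at both $j-1$ and $j$, so every other particle occupies one vertex. Such an *edge configuration* has exactly two neighbors of the first kind, $(j-1,x)$ and $(j,x')$. Its energy is $12/\langle x'|U_j|x\rangle$. Conversely, each pair $x\in\mathcal X_{j-1}$, $x'\in\mathcal X_j$ with nonzero amplitude gives one edge configuration.

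### C.3. Verification of the Conditions

Put $y_\alpha=1-o_\alpha$ on initial vertices and $y_\alpha=o_\alpha$ elsewhere. In $F$, give weight $1$ to initial vertices, and weight $2i-1$ to the station created by a particle's $i$th move. Then $F(j,x)=2j$. On an edge configuration in which step $j$ is the particle's $i$th move, $F=2j+2i-3$.

Take $\Theta$ polynomially large, with $\Theta-20m^2>\max(\|F\|,100m^2L^3)$. Then $\mathcal Z$ consists exactly of the pairs $(j,x)$. These all have the same number of occupied vertices, and $F$ vanishes only at $y=0$. So (C1) holds.

For (C2), take $z=(L,x^*)$, where $H_0-F=-2L$. The value is larger at every other point of $\mathcal Z$, at penalized configurations, and at edge configurations of blank or clause steps. At edge configurations of circuit steps,

$$H_0-F\ge-20-2r-4\ell>-2L,$$

because $L\ge2r+\ell$ and $r>\ell+10$. Only these last configurations can have $H_0<0$. They differ from $0$ in the first $r$ blank particles and from $z$ in the last $r$, by two bits for each particle. This proves (C2).

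For (C3), penalized configurations contribute at most $1/(100L^3)$ to $G$ in norm. Edge configurations give $12G$ the off-diagonal entries $-\langle x'|U_j|x\rangle$. They give it the diagonal entry

$$
-\sum_{x'\in\mathcal X_{j-1}}\langle x|U_j|x'\rangle-\sum_{x'\in\mathcal X_{j+1}}\langle x'|U_{j+1}|x\rangle \tag{C.1}
$$

at $(j,x)$, with one sum absent at $j=0$ and at $j=L$.

If the sums ran over all $x'$, each would equal $1$, except that for a rotation it depends on the value of the target. Choose $12V$ to turn these unrestricted diagonal entries into $2$ for $0<j<L$, and into $1$ at both ends. We can take $V$ affine in the occupation bits. Indeed, the stations on either side of a rotation are each alive at a single time, as are the station left at step $1$ and the station entered at step $L$.

The restrictions in (C.1) remove only terms equal to $1$, from steps with $U_j=I$. So, apart from the small error above, $12(G+PVP)$ is the sum of two operators:

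- the compression to $\bigoplus_j\mathbb R^{\mathcal X_j}$ of the form $\sum_j\|f_j-U_jf_{j-1}\|^2$;
- a diagonal matrix $D\ge0$ that counts the removed terms.

In the first operator, replace the last circuit step, which is an identity, by a plane rotation taking $U|0\rangle$ to $|x^*\rangle$. This changes the operator by $O(2^{-n})$. No terms of (C.1) were removed at that step.

Now $\psi_j=U_j\cdots U_1|0\rangle$ is supported in $\mathcal X_j$. It is annihilated by $D$, since $\psi_j=\psi_{j-1}$ at identity steps. The vectors $|j\rangle\otimes\psi_j$ therefore span an invariant subspace. After $12\mu F$ is added, the operator acts there as the matrix of Lemma 1 with unit weights and a rescaled $\mu$.

On the orthogonal complement, $f_0=f_L=0$, because $\mathcal X_0$ and $\mathcal X_L$ are singletons. Drop $D$, undo $U_j\cdots U_1$ in each block, and apply Lemma 1(b) to each coordinate. The complement then lies at least $2/L^3$ above the lowest eigenvalue.

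Restoring the two small errors leaves a gap of at least $1/(12L^3)$ in (C3). All three conditions thus hold with $N$ polynomial in $n$, and Proposition 1 proves Theorem 2. $\square$

### C.4. The Corollary

Let $q$ be a product of two primes. Encode the relations $1<q_1\le q_2$ and $q_1q_2=q$ by a Boolean circuit, and convert it to a 3-CNF formula with one variable per wire. This formula has exactly one satisfying assignment, which Shor's (1997) algorithm finds. Apply Theorem 2. A classical polynomial-time algorithm that found the resulting ground states with inverse-polynomial probability would, by repetition, factor $q$ in randomized polynomial time. $\square$
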